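\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{e}}
\newcommand{\Simp}{\Delta^{n-1}}
\newcommand{\Int}{\operatorname{int}(\Delta^{n-1})}
\newcommand{\range}{\operatorname{range}}

\title{\bf Short proofs for the Lie algebra of fitness\\ and replicator controllability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Replicator equations describe how fitness differences move a population across the probability simplex. Raju and Krishnaprasad constructed a Lie bracket on smooth fitness maps for which the passage to replicator vector fields is a homomorphism. They used it to show that two modulated fitness maps, a constant vector $a$ with distinct components and a linear map $Bx$ with $B$ non-singular, give controllability in the interior of the simplex. We give short, independent proofs of both results by lifting the dynamics to $\R^n$ through the softmax map. There the bracket of fitness maps is the ordinary bracket of vector fields. Controllability follows from one Vandermonde determinant and the inverse function theorem, with no Lie brackets, Chow--Rashevskii theorem or Schur polynomials. When the components of $a$ are distinct, the same argument determines the set reachable from each interior point for an arbitrary matrix $B$.
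\end{abstract}

\section{Introduction}

Since the work of Taylor and Jonker \cite{TJ}, replicator dynamics has been a basic model of selection among finitely many types. When an outside agent can vary the strength and sign of several selective pressures, the model becomes a control system, and one may ask which population states can be steered to which others. Raju and Krishnaprasad \cite{RK} approached this question through a Lie algebra of fitness maps. Their development ends in a controllability theorem \cite[Theorem 6.2]{RK}: a constant fitness with distinct components and a non-singular linear fitness suffice to join any two interior states, however many types there are.

Their argument has three stages. A coordinate expansion shows that the replicator bracket of fitness maps corresponds to the Jacobi--Lie bracket of vector fields. Next, $n-1$ independent tangent directions are extracted from iterated brackets, by means of Vandermonde minors, positivity of Schur polynomials and row reduction. Finally, the Chow--Rashevskii theorem converts this rank condition into controllability. This is the only earlier proof known to us. The proof given here needs none of the three stages.

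In section \ref{fitness}, we recall how a replicator vector field lifts to $\R^n$. We keep all $n$ coordinates of the lift, although the simplex has dimension $n-1$. The extra coordinate helps in two ways. First, the lift remembers the whole fitness map, so the Lie algebra structure and the homomorphism property are inherited from vector fields on $\R^n$. This is done in section \ref{lie}, which recovers Theorems 2.2, 3.1 and 4.1 of \cite{RK}. Second, the Jacobian that decides controllability is a square matrix with a Vandermonde factor, so no minor has to be selected.

In section \ref{control}, which does not depend on section \ref{lie}, we prove the controllability theorem. A constant fitness lifts to a translation, and the proof consists of applying the linear fitness at $n$ equally spaced translates of the initial point. We then remove the assumption on the matrix and obtain a necessary and sufficient rank condition, still for a constant fitness with distinct components. The supplemental calculations are not used in these proofs. Part (a) recovers the bracket rank condition of \cite{RK}. Part (b) concerns the variational principle restated there from earlier work, which is separate from the results above and which, as an example shows, does not hold for every fitness map.

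\medskip
\noindent\textbf{Historical Remark:} The softmax representation of replicator dynamics is well known; see \cite[Section 3.5]{Harper}, \cite{MS} and \cite[Section 5]{Boll}. Zhang, Du and Dong \cite{ZDD} use a projected form of it to study steering of learners in games. They obtain a necessary and sufficient condition for one learner, whose payoffs do not depend on its state, and sufficient conditions based on Lie brackets for several learners. Controlled Lotka--Volterra systems were studied with Lie brackets by De Leenheer and Aeyels \cite{DA}. Conjugating one flow by another, applying the inverse function theorem and concluding by connectedness is the standard argument behind Sussmann's orbit theorem \cite{Sussmann}; we carry it out directly. The replicator bracket is an instance of the bracket of an action Lie algebroid \cite{Mackenzie}, and a Vandermonde matrix, in the nodes $a_i$ rather than $\exp(a_i)$, already appears in \cite{RK}. Our contribution is to combine these ideas in the unprojected lift, where the calculations become immediate.

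\section{Fitness maps and replicator vector fields}\label{fitness}

Let $n\ge2$ and $\one=[1\ \cdots\ 1]^T\in\R^n$. The probability simplex is
\[
\Simp=\{x\in\R^n: x_i\ge0 \text{ for all } i,\ \one^Tx=1\},
\]
and its interior $\Int$ consists of the points with all $x_i>0$.

\begin{definition}
A fitness map is a smooth map $f=[f^1\ \cdots\ f^n]^T:\Simp\to\R^n$. Its mean is $\bar f(x)=x^Tf(x)$, and its replicator vector field $\hat f$ has components
\[
\hat f^i(x)=x_i\big(f^i(x)-\bar f(x)\big).
\]
For $\phi\in C^\infty(\Simp)$, we write $X_f\phi$ for the derivative of $\phi$ along $\hat f$, and we identify $X_f$ with $\hat f$.
\end{definition}

The softmax map is the smooth surjection
\[
\sigma:\R^n\to\Int,\qquad \sigma_i(z)=\frac{\exp(z_i)}{\sum_j\exp(z_j)}.
\]
Define the \emph{lift} of $f$ to be the vector field $Y_f(z)=f(\sigma(z))$ on $\R^n$. Since $\partial\sigma_i/\partial z_j=\sigma_i(\delta_{ij}-\sigma_j)$, we have
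\begin{equation}\label{lift}
D\sigma(z)\,Y_f(z)=\hat f(\sigma(z)).
\end{equation}

\section{Lie algebra structure of fitness maps}\label{lie}

Let $\mathcal A$ be the vector space of fitness maps, and let
$\mathcal I=\{\alpha\one:\alpha\in C^\infty(\Simp)\}$ be the subspace of component-wise uniform ones.

\begin{definition}[\cite{RK}]
The replicator bracket of $f,g\in\mathcal A$ has components
\[
\{f,g\}_R^i=X_fg^i-X_gf^i .
\]
\end{definition}

\begin{theorem}\label{hom}
$(\mathcal A,\{\cdot,\cdot\}_R)$ is a Lie algebra, and $f\mapsto X_f$ is a Lie algebra homomorphism with kernel $\mathcal I$. In particular, $\mathcal I$ is an ideal, and replicator vector fields are closed under the Jacobi--Lie bracket.
\end{theorem}

\begin{proof}
By (\ref{lift}) and the chain rule,
\begin{equation}\label{chain}
Y_f(\phi\circ\sigma)=(X_f\phi)\circ\sigma\qquad\text{for all }\phi\in C^\infty(\Simp).
\end{equation}
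The $i$th component of $[Y_f,Y_g]$ is $Y_f(g^i\circ\sigma)-Y_g(f^i\circ\sigma)$, so (\ref{chain}) gives
\[
[Y_f,Y_g]=Y_{\{f,g\}_R}.
\]
The linear map $f\mapsto Y_f$ is injective, because $\sigma$ has dense image in $\Simp$. It therefore identifies $(\mathcal A,\{\cdot,\cdot\}_R)$ with a Lie subalgebra of the vector fields on $\R^n$. Using (\ref{chain}) again,
\[
([X_f,X_g]\phi)\circ\sigma=[Y_f,Y_g](\phi\circ\sigma)=Y_{\{f,g\}_R}(\phi\circ\sigma)=(X_{\{f,g\}_R}\phi)\circ\sigma,
\]
and density gives $[X_f,X_g]=X_{\{f,g\}_R}$ on all of $\Simp$. Finally, if $\hat f=0$, then $f=\bar f\one$ in the interior, and hence everywhere by continuity. Conversely, $f=\alpha\one$ gives $\bar f=\alpha$ and $\hat f=0$.
\end{proof}

\section{Replicator control systems}\label{control}

Fix $a\in\R^n$ and a real $n\times n$ matrix $B$, and consider
\begin{equation}\label{sys}
\dot x=u_1\hat f_1(x)+u_2\hat f_2(x),\qquad f_1(x)=a,\quad f_2(x)=Bx .
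\end{equation}
As in \cite{RK}, the controls $u_1,u_2$ are real valued and may have either sign.

\begin{definition}
System (\ref{sys}) is controllable in $\Int$ if, for all $x,y\in\Int$, some control steers $x$ to $y$ in finite time along a solution in $\Int$.
\end{definition}

The following is \cite[Theorem 6.2]{RK}. The normalization $a_i>0$ made there is not needed.

\begin{theorem}\label{main}
If $a_1,\dots,a_n$ are distinct and $B$ is non-singular, then (\ref{sys}) is controllable in $\Int$.
\end{theorem}

\begin{proof}
By (\ref{lift}), $\sigma$ carries solutions of
\begin{equation}\label{lifted}
\dot z=u_1a+u_2B\sigma(z)
\end{equation}
to solutions of (\ref{sys}) with the same control. Since $\sigma$ maps onto $\Int$, it suffices to show that (\ref{lifted}) is controllable on $\R^n$. Write $z\sim z'$ if a piecewise constant control steers $z$ to $z'$. Controls can be concatenated, and $u(t)$ on $[0,T]$ is undone by $-u(T-t)$, so $\sim$ is an equivalence relation. As $\R^n$ is connected, we need only show that the class of each $z$ contains a neighborhood of $z$.

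The vector field $B\sigma$ is smooth and bounded, so it has a smooth flow $\psi_s$ defined for all $s\in\R$. The flow of the constant field $a$ is translation along $a$. Hence the maps
\[
P_k^s(w)=\psi_s(w+ka)-ka,\qquad k=0,\dots,n-1,
\]
satisfy $P_k^s(w)\sim w$, and the smooth map
\[
E:\R^n\to\R^n,\qquad E(s_0,\dots,s_{n-1})=P_{n-1}^{s_{n-1}}\circ\cdots\circ P_0^{s_0}(z),
\]
takes its values in the class of $z$. Each $P_k^0$ is the identity, so $E(0)=z$ and
\begin{equation}\label{jac}
DE(0)=BS,\qquad S=\big[\,\sigma(z)\ \ \sigma(z+a)\ \ \cdots\ \ \sigma(z+(n-1)a)\,\big].
\end{equation}
The column $\sigma(z+ka)$ is a positive multiple of the vector with components $\exp(z_i)\exp(a_i)^k$. Thus, after positive scalings of its rows and columns, $S$ is the Vandermonde matrix of the distinct numbers $\exp(a_1),\dots,\exp(a_n)$. So $S$ and $BS$ are invertible, and by the inverse function theorem the image of $E$ contains a neighborhood of $z$.
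\end{proof}

\begin{remark}
The transfer can be made in any prescribed time, since replacing $u(t)$ by $c\,u(ct)$, $c>0$, only reparametrizes the solution.
\end{remark}

The invertibility of $S$ does not involve $B$. This lets the same argument handle singular matrices. Below, $\log$ acts component-wise and controls are locally integrable.

\begin{theorem}\label{sharp}
Suppose $a_1,\dots,a_n$ are distinct, and let $B$ be arbitrary. For $x,y\in\Int$, system (\ref{sys}) can be steered from $x$ to $y$ if and only if
\[
\log y-\log x\in\R\one+\R a+\range B .
\]
Consequently, (\ref{sys}) is controllable in $\Int$ if and only if the $n\times(n+2)$ matrix $[\,\one\ \ a\ \ B\,]$ has rank $n$.
\end{theorem}

\begin{proof}
Put $W=\R a+\range B$. The velocity in (\ref{lifted}) lies in $W$, so a solution starting at $z$ stays in $z+W$. With $E$ as above, the map $(t,s)\mapsto E(s)+ta$ takes its values in the class of $z$ and sends the origin to $z$. By (\ref{jac}), its derivative at the origin has image $\R a+\range(BS)=W$. It is therefore a submersion into $z+W$ at the origin, and the class of $z$ contains a neighborhood of $z$ in $z+W$. This applies at every point of the connected set $z+W$, so the set reachable from $z$ is exactly $z+W$.

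Take $z=\log x$, so that $\sigma(z)=x$. Solutions of (\ref{lifted}) exist for as long as the control is defined, because $B\sigma$ is bounded. By uniqueness, every solution of (\ref{sys}) from $x$ is the image under $\sigma$ of a solution of (\ref{lifted}) from $z$. The set reachable from $x$ is thus $\sigma(\log x+W)$. Since $\sigma^{-1}(y)=\log y+\R\one$, the first assertion follows. For fixed $x$, the vectors $\log y-\log x$ represent every class in $\R^n/\R\one$, which gives the second.
\end{proof}

\section{Conclusion}

Lifting a fitness map to a vector field on $\R^n$ accounts for both the Lie algebra structure and the controllability theorem of \cite{RK}. The first comes from the injectivity of the lift. The second comes from the linear independence of $\sigma(z),\sigma(z+a),\dots,\sigma(z+(n-1)a)$ when the $a_i$ are distinct. If two of the $a_i$ coincide, these vectors are dependent, and our argument does not determine the reachable sets. It also relies on reversing the controls, and so does not address controls of fixed sign.

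\appendix
\renewcommand{\thesubsection}{(\alph{subsection})}
\section{Supplemental Calculations}

\subsection{The bracket rank condition}

Under the hypotheses of theorem \ref{main}, the proof in \cite{RK} also establishes that iterated brackets of $\hat f_1$ and $\hat f_2$ span the tangent space at each interior point. This too follows without minors if one works in $\R^n$.

Let $A=\operatorname{diag}(a)$, $\Lambda(x)=\operatorname{diag}(x)$ and $g_k(x)=BA^kx$. Since $f_1$ is constant, $\{f_1,g\}_R=X_{f_1}g$ for every $g\in\mathcal A$. Differentiation gives the recurrence of \cite{RK},
\[
X_{f_1}g_k=g_{k+1}-(a^Tx)\,g_k .
\]
Set $h_0=f_2=g_0$ and $h_{k+1}=\{f_1,h_k\}_R$. By induction and the product rule, $h_k-g_k$ is a combination of $g_0,\dots,g_{k-1}$ with smooth scalar coefficients. So at an interior point $x$, the vectors $h_0(x),\dots,h_{n-1}(x)$ have the same span as the columns of
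\[
[\,g_0(x)\ \cdots\ g_{n-1}(x)\,]=B\,\Lambda(x)\,[a_i^k]_{1\le i\le n,\ 0\le k\le n-1},
\]
and this matrix is invertible. The linear map $v\mapsto\Lambda(x)(v-(x^Tv)\one)$ sends $h_k(x)$ to $\hat h_k(x)$. It maps onto the tangent space $\{w:\one^Tw=0\}$, because it sends $\Lambda(x)^{-1}w$ to $w$ for each such $w$. Hence the $\hat h_k(x)$ span the tangent space, and by theorem \ref{hom} the $\hat h_k$ are iterated brackets of $\hat f_1$ and $\hat f_2$.

\subsection{The variational principle}

Theorem 5.1 of \cite{RK} asserts that, for a general fitness map, interior solutions of $\dot x=\hat f(x)$ are extremals of
\[
J=\int_{t_0}^{t_1}\big(\|\dot x\|_{FRS}^2+\|\hat f\|_{FRS}^2\big)\,dt,
\qquad \|v\|_{FRS}^2=\sum_i\frac{v_i^2}{x_i}.
\]
Some restriction on $f$ is necessary. Take $n=3$ and the rock--paper--scissors fitness $f(x)=Cx=\one\times x$, for which $C^T=-C$. Because $\one^T\dot x=0$, the integrand equals
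\[
\|\dot x-\hat f\|_{FRS}^2+2(Cx)^T\dot x .
\]
Along a solution, the first term has zero first variation. For a variation $h$ tangent to the simplex and vanishing at both endpoints, integration by parts therefore gives
\[
\delta J=2\int_{t_0}^{t_1}h^T(C^T-C)\dot x\,dt=-4\int_{t_0}^{t_1}h^T(\one\times\dot x)\,dt .
\]
Choose $h=\beta(t)\,\one\times\dot x$ with $\beta(t)=(t-t_0)(t_1-t)$. In the Euclidean norm, $|\one\times\dot x|^2=3|\dot x|^2$, so $\delta J=-12\int_{t_0}^{t_1}\beta|\dot x|^2\,dt$. This is negative for every non-constant interior solution, that is, for every interior initial state other than the barycenter. Such solutions are not extremals. The algebraic and controllability results of \cite{RK} do not use this principle and are unaffected.

\end{document}
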